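\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact reachability of the singular steady state\\ for supercritical heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a bounded control acting in an open set $\cO$ can drive a solution of $y_t-\Delta y=F(y)+f1_{\cO}$ exactly to the explicit singular steady state $\bar y$. Here $F(y)=e^y$, or $F(y)=|y|^{p-1}y$ with $p>\frac{N}{N-2}$. The equation is posed in a smooth bounded domain of $\R^N$, $N\ge3$, containing the pole, with the boundary values of $\bar y$. Its linearization at $\bar y$ is the heat equation with Hardy potential. In the linear case, we prove an observability inequality with quasi-polynomial cost for regularized inverse-square potentials of arbitrary strength that are sufficiently regular in time. In the semilinear case, we show that $\bar y$ is reachable from some bounded datum if and only if $F(y)=e^y$ or $p>\frac{N+2}{N-2}$. It is then reachable from suitable data in any time and for any $\cO$, even if the Hardy constant is exceeded. If in addition the Hardy constant is not exceeded, or $\cO$ contains a neighborhood of the boundary, every bounded datum below $\bar y$ (nonnegative in the power case) can be driven to $\bar y$ in large time. Under the first of these two conditions, any time suffices for such data when they are close enough to $\bar y$ in $L^2$.
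\end{abstract}

\section{Introduction}

In the control theory of nonlinear parabolic equations, the target is normally a bounded trajectory, and one reaches it by controlling the linearized equation. Some important equilibria, however, are unbounded. For example, the standard model of a reacting material in a vessel has a stationary temperature distribution with one infinitely hot point. One may ask whether a heater and a cooler of bounded power, placed in a small region away from this point, can produce exactly that distribution at a given time. The control must then cause a blow-up outside its own support and determine its time, its position and the whole final state.

For bounded targets, local exact controllability to trajectories goes back to Fursikov and Imanuvilov \cite{FI}; see also \cite{FZ,FG}. Coron and Tr\'elat \cite{CT} moved solutions along paths of bounded steady states, and Pighin and Zuazua \cite{PZ} did so by a staircase argument. Martin, Rosier and Rouchon \cite{MRR} and Laurent and Rosier \cite{LR} constructed trajectories from Gevrey functions of time by the flatness approach. For the linear heat equation with feedback controls, Lin and Zaag \cite{LZ} prescribed a blow-up point inside the control region; see \cite{LS} for recent results on blow-up controllability. Without control, Herrero and Vel\'azquez \cite{HV} found blow-up governed by the singular steady state above the Joseph--Lundgren exponent. Matano and Merle \cite{MM} excluded such type II blow-up for radial solutions in a ball when the exponent lies between those of Sobolev and Joseph--Lundgren.

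Linearizing the combustion models at their singular steady states produces the Hardy potential $\mu/|x|^2$ (see \cite{BE,BV,PV}), and this is a standard motivation for studying its control properties. The linear equation is well posed if $\mu\le\mu^*:=\frac{(N-2)^2}{4}$ and has no positive solutions if $\mu>\mu^*$ \cite{BG,VZ}. For $\mu\le\mu^*$, null controllability was proved by Vancostenoble and Zuazua \cite{VaZ} when the control region surrounds the pole, and by Ervedoza \cite{Er} for any control region. Ervedoza also showed that the regularized equations cannot be stabilized uniformly from a region away from the pole when $\mu>\mu^*$. Boundary singularities are treated in \cite{Ca,BZ}, and measurable control sets in \cite{LWZ}. Our starting point is the work of Lin and You \cite{LY}, who obtained hierarchical exact controllability to trajectories when a globally Lipschitz term is added to a fixed Hardy potential with $\mu\le\mu^*$. In all these works the potential is given in advance. We consider the nonlinear problem from which it comes, with a single control. To our knowledge, exact controllability to the singular steady state has not been established for this problem.

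Let $N\ge3$, let $\Omega\subset\R^N$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and $0\in\Omega$, and let $\cO\subset\Omega$ be a nonempty open set. We consider two cases:
\begin{align*}
\text{(E)}\quad&F(y)=e^y,&&m=0,&&\bar y=\log\frac{2(N-2)}{|x|^2};\\
\text{(P)}\quad&F(y)=|y|^{p-1}y,\ \ p>\tfrac{N}{N-2},&&m=\tfrac{2}{p-1},&&\bar y=\big(m(N-2-m)\big)^{\frac1{p-1}}|x|^{-m}.
\end{align*}
In both cases $\Delta\bar y+F(\bar y)=0$ and
\[
F'(\bar y)=\frac{\mu}{|x|^2},\qquad \mu=(m+2)(N-2-m).
\]
With $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, the control system is
\begin{equation}\label{eq}
\begin{cases}
y_t-\Delta y=F(y)+f1_{\cO},&(x,t)\in Q,\\
y=\bar y,&(x,t)\in\Sigma,\\
y(x,0)=y_0(x),&x\in\Omega.
\end{cases}
\end{equation}
In the unit ball, an affine change of unknown gives the classical models with nonlinearities $\lambda e^u$ and $\lambda(1+u)^p$ and zero boundary values, at the value of $\lambda$ for which the singular solution exists.

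We say that $f\in L^\infty(Q)$ \emph{drives $y_0\in L^\infty(\Omega)$ to $\bar y$ at time $T$} if the solution is bounded on $\Omega\times(0,T')$ for every $T'<T$ and
\begin{equation}\label{reach}
y(t)\to\bar y\quad\text{uniformly on compact subsets of }\overline\Omega\setminus\{0\}\text{ as }t\to T.
\end{equation}
The solutions we construct also converge in $L^2(\Omega)$. We call the problem \emph{supercritical} in case (E), and in case (P) with $p>\frac{N+2}{N-2}$. A supercritical problem satisfies $\mu\le\mu^*$ exactly when $N\ge10$ in case (E), and when $N\ge11$ and $p\ge1+\frac{4}{N-4-2\sqrt{N-1}}$ in case (P). Finally, set
\[
\mathcal Y=\{y_0\in L^\infty(\Omega):\ y_0\le\bar y,\text{ and }y_0\ge0\text{ in case (P)}\}.
\]

Our results, and the obstacles to proving them, are as follows.
\begin{enumerate}[(1)]
\item Some bounded datum can be driven to $\bar y$ if and only if the problem is supercritical. In that case, for every $\cO$ and every $T$, a nonempty open subset of $L^\infty(\Omega)$ can be driven to $\bar y$ at time $T$ (Theorems \ref{loop} and \ref{no}). Thus reachability is decided by the Sobolev exponent and not by the Hardy constant. For $F(y)=e^y$ and $N=3$, the linearized equation is ill posed but $\bar y$ is reachable. For $p$ near $\frac N{N-2}$, the linearized equation is null controllable but $\bar y$ is not reachable.

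\item If the problem is supercritical and $\mu\le\mu^*$, then for any $\cO$ every $y_0\in\mathcal Y$ can be driven to $\bar y$ in large time. Any given time suffices if $y_0\in\mathcal Y$ is close enough to $\bar y$ in $L^2(\Omega)$ (Theorem \ref{stable}). If $\cO$ contains a neighborhood of $\Gamma$ in $\Omega$, the large-time result holds for every supercritical problem (Theorem \ref{collar}). We do not prove it for general $\cO$ when $\mu>\mu^*$.

\item Linearization at $\bar y$ does not give these results. Even for $\mu\le\mu^*$, solutions of the linearized supercritical problem are in general more singular than $\bar y$. We travel instead through infinitely many bounded steady states, concentrated at scales $e^{-h}$, and pass from $h$ to $2h$ in time $h^{-0.01}$. The usual estimates for bounded potentials give a cost that is doubly exponential in $h$. We reduce it to $\exp(h^{1.38})$, with no restriction on the strength of the potential (Theorem \ref{null}).

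\item To pay this cost we need an approximate trajectory with error $\exp(-h^{1.4})$, smaller than every power of the concentration scale. We obtain it from two truncated iterations. The first is radial and uses analyticity of the steady states in $\log|x|$. The second restores the boundary condition by a correction that vanishes to order about $\sqrt h$ at the pole. The decimal exponents are not optimized.
\end{enumerate}

Section 2 collects known tools and properties of the regular steady states. Section 3 contains the linear estimates. Section 4 constructs the nonlinear trajectories and proves the results in (1) and (2).

We write $r=|x|$, $B_R=B(0,R)$, $\|u\|=\|u\|_{L^2(\Omega)}$ and
\[
\cP(y)=y_t-\Delta y-F(y).
\]
We put $\iota=0$ in case (E) and $\iota=1$ in case (P), so that $y^\iota$ means $1$ or $y$. Positive constants $C,c$ may change from line to line and do not depend on the large parameters $h$ and $\tau$. The notation $A\asymp B$ means $cB\le A\le CB$.

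\section{Preliminaries}

Fix concentric balls $\omega_0\subset\subset\omega\subset\subset\cO\setminus\{0\}$ and put $\Omega'=\Omega\setminus\overline\omega$. The scaling of the equation leaves $\bar y$ invariant, so we may assume that $\overline{B_1}\subset\Omega'$. We shall solve $\cP(y)=0$ in $\Omega'$ with no condition on $\partial\omega$, and obtain the control at the end by a cut-off. Let $\widetilde\Omega=\Omega\setminus\overline{B_{1/2}}$, and fix a radial $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.

\begin{lem}[see \cite{FI}]\label{weight}
There is a smooth function $\Psi$ on the closure of $\widetilde\Omega$ which is positive in $\widetilde\Omega$, vanishes on $\partial\widetilde\Omega$, and has no critical point outside $\omega_0$. It can be chosen equal to $c_0(r-\frac12)$ for $\frac12\le r\le r_1$, with some $c_0>0$ and $r_1\in(\frac12,1)$.
\end{lem}

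To get the last property, note that $\Psi_r>0$ and $\Psi\ge c_0(r-\frac12)$ near $r=\frac12$ if $c_0$ is small. Interpolating between the two functions with a monotone radial cut-off keeps the radial derivative positive.

\begin{lem}[see \cite{FI,FG}]\label{outer}
There are $\lambda,C>0$ such that, with $\varphi=e^{\lambda\Psi}$, for all $\tau\ge C$, $\sigma\in\R$ and $u\in H^2\cap H^1_0(\widetilde\Omega)$,
\[
\int_{\widetilde\Omega}e^{2\tau\varphi}\big(\tau^3|u|^2+\tau|\nabla u|^2\big)\le C\int_{\widetilde\Omega}e^{2\tau\varphi}|(\Delta+i\sigma)u|^2+C\tau^3\int_{\omega_0}e^{2\tau\varphi}|u|^2 .
\]
\end{lem}

Indeed, the parabolic Carleman inequality \cite[Lemma 1.3]{FG} has the time factor $s/(t(T-t))$ and holds for $s\ge C(T+T^2)$, with constants independent of $T$. Apply it to $\eta(t-T/2)e^{i\sigma t}u(x)$, with a fixed nonzero $\eta\in C_c^\infty(-1,1)$ and $s$ a suitable fixed multiple of $\tau T^2$. Then let $T\to\infty$ and absorb the term containing $\eta'$.

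\begin{lem}[see \cite{FI,FZ}]\label{local}
Given $T,A>0$, there are $\delta,C>0$ with the following property. Let $\hat y$ be a solution of \eqref{eq} with bounded control $\hat f$ and $|\hat y|\le A$. If $\|y_0-\hat y(0)\|_\infty\le\delta$, there is a control with $\|f-\hat f\|_\infty\le C\|y_0-\hat y(0)\|_\infty$ for which the solution starting from $y_0$ is bounded and satisfies $y(T)=\hat y(T)$.
\end{lem}

This is null controllability with bounded controls for Lipschitz nonlinearities, applied to $y-\hat y$ after truncating $F$ outside $[-A-1,A+1]$.

\begin{lem}[see \cite{BV,VZ}]\label{hardy}
There is $c_\Omega>0$ such that $\int_\Omega|\nabla w|^2\ge\int_\Omega(\mu^*r^{-2}+c_\Omega r^{-1})w^2$ for all $w\in H_0^1(\Omega)$.
\end{lem}

This form follows from the positive supersolution $r^{-(N-2)/2}(R-r)$, with $R=2\sup_\Omega r$ and $c_\Omega=1/R$.

Let $U$ be the regular radial solution of $\Delta U+F(U)=0$ with $U(0)=\iota$. Define $W(s)=U$ and $Z(s)=\bar y^{-\iota}(U-\bar y)$, both evaluated at $r=e^s$.

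\begin{lem}[see \cite{JL,BE,QS}]\label{JL}
If the problem is supercritical, then $U$ is defined on $\R^N$, is radially decreasing, is positive in case (P), and $(Z,Z')\to0$ as $s\to+\infty$. If also $\mu\le\mu^*$, then $U<\bar y$.
\end{lem}

The rescaled steady states are
\[
U_z=W(s)+2z\ \text{ in case (E)},\qquad U_z=e^{mz}W(s)\ \text{ in case (P)},\qquad s=\log r+z.
\]
Put $q=\frac2{m+2}e^{2s}F'(W)$ and
\begin{align*}
\text{(E)}\quad&a=N-2,&&b=2+W',&&G(\zeta)=e^\zeta-1;\\
\text{(P)}\quad&a=N-2+2W'/W,&&b=m+W'/W,&&G(\zeta)=\frac{(1+\zeta)^p-1-\zeta}{p-1}.
\end{align*}
Then $G(\zeta)=\zeta+O(\zeta^2)$ and
\begin{equation}\label{scal}
U_z-\bar y=\bar y^\iota Z(s),\qquad\partial_zU_z=U_z^\iota\, b(s),\qquad r^2F'(U_z)=\tfrac{m+2}2q(s).
\end{equation}
We also note that, for small $\zeta$ and with $y>0$ in case (P),
\begin{equation}\label{mult}
F'(y+y^\iota\zeta)=F'(y)G_1(\zeta),\qquad G_1(\zeta)=e^\zeta\ \text{ or }\ (1+\zeta)^{p-1}.
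\end{equation}
Let $D_\kappa=\{s\in\mathbb C:|\im s|<\kappa(1+(\re s)_+)\}$.

\begin{lem}\label{complex}
If the problem is supercritical, there are $\kappa,\gamma\in(0,1)$ such that $W,Z,a,b,q$ extend holomorphically to $D_{2\kappa}$, with the following properties.
\begin{enumerate}[(i)]
\item We have $|b|\le Ce^{-\gamma(\re s)_+}$ and $|q|\le C\min(1,e^{2\re s})$. For $\re s\ge0$, $|Z|+|Z'|\le Ce^{-\gamma\re s}$. In case (P), $|W|\asymp e^{-m(\re s)_+}$.
\item Let $\mathcal K(\cdot,s')$ solve $\mathcal K''+a\mathcal K'+q\mathcal K=0$ with $\mathcal K=0$ and $\mathcal K'=1$ at $s'$. Then $|\mathcal K(s,s')|\le C$ whenever $\re s'\le\re s$ and both points lie on the same path
\begin{equation}\label{path}
\im s=\kappa'(1+(\re s)_+),\qquad|\kappa'|<2\kappa .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The function $U$ is real analytic and is an analytic function of $r^2$ near $0$. Hence $W$ extends to a left half-plane, where $|W-U(0)|+|W'|\le Ce^{2\re s}$, and to a neighborhood of every compact real interval. Moreover,
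\[
Z''+(N-2-2m)Z'+2(N-2-m)G(Z)=0 .
\]
Since $N-2-2m>0$, the linear part $A_+$ of the corresponding first-order system has eigenvalues with negative real parts. In a suitable Hermitian product, $\re(e^{i\alpha}A_+v,v)\le-2\gamma|v|^2$ for all small real $\alpha$. By Lemma \ref{JL}, $(Z,Z')$ is small at a large real point $s_0$. The solution therefore continues along the rays $s_0+e^{i\alpha}\R_+$ and decays there at rate $\gamma$. This gives the extension to a sector, and (i) follows for small $\kappa$.

The matrix of the first-order system for $\mathcal K$ converges exponentially to $A_+$ as $\re s\to+\infty$. As $\re s\to-\infty$, it converges exponentially to a matrix with eigenvalues $0$ and $2-N$. The two limiting systems have bounded forward propagators on the respective halves of \eqref{path}. Gronwall's inequality gives (ii).
\end{proof}

Finally, we introduce norms that measure finitely many time derivatives. For $v:\R\to X$, with $X$ a Banach space, let
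\[
[v]^X_{k,\Lambda}=\sum_{j=0}^k\frac{\sup_t\|\partial_t^jv(t)\|_X}{j!\,\Lambda^j}.
\]
We omit $X$ when its norm is the absolute value, or the supremum norm on the spatial set under consideration. If $\|uv\|_X\le\|u\|_\infty\|v\|_X$, then
\begin{equation}\label{alg}
[uv]^X_{k,\Lambda}\le[u]_{k,\Lambda}[v]^X_{k,\Lambda},\qquad[\partial_tv]^X_{k-1,\Lambda}\le k\Lambda[v]^X_{k,\Lambda}.
\end{equation}
In particular $[\cdot]_{k,\Lambda}$ is an algebra norm, so functions of small norm may be substituted into convergent power series. From now on $h$ is a large parameter, and
\[
n=\lceil h^{1.4}\rceil,\qquad\ell=h^{-0.01},\qquad\Lambda_0=h^{0.03},\qquad\Lambda_1=h^{0.04},\qquad\Lambda_2=h^{1.04}.
\]

\section{The linear case}

In this section we construct two right inverses. The first inverts the Laplacian on functions that vanish to high order at the pole. The second inverts the heat operator with a regularized inverse-square potential.

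\subsection{A Carleman inequality and the stationary problem}

As in \cite{Er}, the weight is radial near the pole and is of Fursikov--Imanuvilov type elsewhere. After adding a constant to the function $\varphi$ of Lemma \ref{outer}, we extend it radially to $B_{1/2}$ so that it is smooth away from $0$ and
\[
\varphi=c_1r^{4/3}\ \text{ near }0,\qquad\varphi_r>0\ \text{ and }\ \varphi_{rr}>0\ \text{ for }0<r\le r_1 .
\]
Then $0\le\varphi\le Cr^{4/3}$ in $\Omega$. Fix a radial $\chi_0\in C_c^\infty(B_{1/2})$ equal to $1$ near $0$, and put
\[
\Phi=\tau\varphi+K\chi_0\log r,\qquad\varpi=Kr^{-2}+\tau^{3/2}.
\]
We call $(K,\tau)$ \emph{admissible} if $K\ge C_0$, $K+\frac{N+1}2\in\mathbb Z$ and $\tau\ge C_0K$, where $C_0\ge N+4$ is the constant below. The arithmetic condition is the usual spectral gap condition from strong unique continuation (see \cite{JK}). In this subsection constants are also independent of $K$.

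\begin{pro}\label{carl}
There is $C_0$ such that, for all admissible $(K,\tau)$, all $\sigma\in\R$ and all $u\in H^2\cap H_0^1(\Omega)$,
\[
\|\varpi e^\Phi u\|\le C_0\Big(\|e^\Phi(\Delta+i\sigma)u\|+|\sigma|\,\|e^\Phi u\|_{L^2(B_*)}+\tau^{3/2}\|e^\Phi u\|_{L^2(\omega_0)}\Big),
\]
where $B_*=\{\tau r^{4/3}<C_0K\}$.
\end{pro}

\begin{proof}
Since $e^\Phi$ vanishes like $r^K$, a cut-off and a limit reduce the proof to functions $u$ that vanish near $0$. Put $\beta=\tau r^{4/3}$ and
\[
\mathcal E(u)=\int_\Omega(1+\beta)\big((K+\beta)^2r^{-4}|u|^2+r^{-2}|\nabla u|^2\big)e^{2\Phi}\,dx .
\]
As $\beta^3r^{-4}=\tau^3$, we have $\|\varpi e^\Phi u\|^2\le2\mathcal E(u)$.

\smallskip\noindent\textbf{Step 1:} If $u$ is supported in $B_{r_1}\setminus\{0\}$, then $\mathcal E(u)\le C\|e^\Phi\Delta u\|^2$.

Let $\xi=\log r$ and $\phi(\xi)=\Phi+(\frac N2-2)\xi$. When $\tau/K$ is large,
\[
\phi''\asymp\beta,\qquad\phi'-\big(K+\tfrac N2-2\big)\asymp\beta .
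\]
By orthogonality it suffices to treat one spherical harmonic of degree $k$, with coefficient $e^{-\phi}w(\xi)$. Then $\|e^\Phi\Delta u\|$ is the $L^2(d\xi)$ norm of $(\partial_\xi-\alpha_1)(\partial_\xi-\alpha_2)w$, where $\alpha_1=\phi'-k-N+2$ and $\alpha_2=\phi'+k$. Since $\alpha_1\in\mathbb Z+\frac12+O(\beta)$ and $\alpha_1'\asymp\beta$, we have $\alpha_1^2+\alpha_1'\ge c(1+\beta)$. With $v=w'-\alpha_2w$, integration by parts gives
\begin{align*}
\int|v'-\alpha_1v|^2&=\int|v'|^2+(\alpha_1^2+\alpha_1')|v|^2\\
&\ge c\int(1+\beta)|v|^2\ge c\int(1+\beta)\big(|w'|^2+\alpha_2^2|w|^2\big).
\end{align*}
The last inequality holds because $(1+\beta)\alpha_2$ is increasing. As $\alpha_2\asymp K+\beta+k$, the claim follows.

\smallskip\noindent\textbf{Step 2:} If $u$ is supported in $B_{r_1}\cap\{\beta\ge C_1K\}$ with $C_1$ large, then $\mathcal E(u)\le C\|e^\Phi(\Delta+i\sigma)u\|^2$.

On this set $D^2\Phi\ge c\beta r^{-2}\,\mathrm{Id}$, $|\nabla\Phi|\asymp\beta/r$ and $|\Delta^2\Phi|\le C\beta r^{-4}$. The conjugated operator has symmetric part $\Delta+|\nabla\Phi|^2$ and antisymmetric part $i\sigma-2\nabla\Phi\cdot\nabla-\Delta\Phi$. Their commutator gives, for $w=e^\Phi u$,
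\begin{align*}
\|e^\Phi(\Delta+i\sigma)u\|^2&\ge\int4D^2\Phi(\nabla w,\nabla\bar w)+\big(4D^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|w|^2\\
&\ge c\int\beta r^{-2}|\nabla w|^2+\beta^3r^{-4}|w|^2\ge c\,\mathcal E(u).
\end{align*}

\noindent\textbf{Step 3:} Define $r_*$ by $\tau r_*^{4/3}=C_1K$. For large $C_0$ we have $B_{2r_*}\subset B_*\cap B_{1/2}$. Split $u$ into three pieces by radial cut-offs with transitions in $(r_*,2r_*)$ and $(\frac12,r_1)$. Apply Step 1, Step 2 and Lemma \ref{outer} to the respective pieces. For the first piece, write $\Delta=(\Delta+i\sigma)-i\sigma$. The squared norms of the commutators are bounded by
\[
C\int_{\{\beta\ge K\}}\big(r^{-2}|\nabla u|^2+r^{-4}|u|^2\big)e^{2\Phi}\le CK^{-1}\mathcal E(u),
\]
and are absorbed when $C_0$ is large.
\end{proof}

For admissible $(K,\tau)$, let $X=X_{K,\tau}$ be the space of functions on $\Omega'$ with finite norm
\[
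\|v\|_X=\|e^{-\Phi}v\|_{L^2(\Omega')}+\|(r/\tau)^{N/2}e^{-\Phi}v\|_{L^\infty(\Omega')}.
\]
Since $e^\Phi=r^Ke^{O(\tau)}$,
\begin{equation}\label{X}
e^{-C\tau}\|r^{N/2-K}v\|_\infty\le\|v\|_X\le e^{C\tau}\|r^{-K}v\|_\infty .
\end{equation}

\begin{pro}\label{R}
For admissible $(K,\tau)$ there is a linear operator $R$, defined on functions $g$ with $g/\varpi\in X$, such that $Rg\in C(\overline{\Omega'})$, $\Delta Rg=g$ in $\Omega'$, $Rg=0$ on $\Gamma$, and $\|Rg\|_X\le C\|g/\varpi\|_X$. In particular,
\begin{equation}\label{Rb}
\|Rv\|_X\le C\tau^{-3/2}\|v\|_X,\qquad\|R(r^{-2}v)\|_X\le CK^{-1}\|v\|_X .
\end{equation}
\end{pro}

\begin{proof}
The function $g$ is bounded, and we extend it by zero to $\Omega$. Proposition \ref{carl} with $\sigma=0$ and the Riesz theorem give $v$ and $f\in L^2(\omega_0)$, depending linearly on $g$, such that $\|e^{-\Phi}v\|\le C\|e^{-\Phi}g/\varpi\|$ and
\[
\int_\Omega gu=\int_\Omega v\Delta u+\int_{\omega_0}fu\qquad\text{for all }u\in H^2\cap H_0^1(\Omega).
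\]
Thus $v\in H^2\cap H_0^1(\Omega)$ and $\Delta v=g-f1_{\omega_0}$. Set $Rg=v|_{\Omega'}$, which is continuous on $\overline{\Omega'}$ by local regularity.

For $x\in\Omega'\setminus\{0\}$ and $d=c|x|/\tau$, the ball $B(x,d)$ misses $\omega_0$. On this ball $\Phi$ varies by $O(1)$ and $d^2\varpi\le C$. The local maximum estimate, valid up to $\Gamma$, reads
\[
|v(x)|\le Cd^{-N/2}\|v\|_{L^2(B(x,d)\cap\Omega)}+Cd^2\|g\|_{L^\infty(B(x,d)\cap\Omega)}.
\]
It bounds the second part of $\|v\|_X$.
\end{proof}

\subsection{The observability inequality}

Fix $M>0$. In the rest of this section, constants may depend on $M$, the parameter $h$ is large in terms of $M$, and $V$ is a real potential on $\Omega\times\R$ with
\begin{equation}\label{V}
[(r^2+e^{-4h})V]_{n,\Lambda_2}\le M .
\end{equation}
For an interval $I$, we denote by $\alpha I$ the concentric interval of length $\alpha|I|$.

\begin{pro}\label{obs}
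Assume \eqref{V}, and let $I$ have length $d\le\frac13$. Every real function $\psi$ that is smooth on the closure of $\Omega\times3I$ and vanishes on $\Gamma$ satisfies
\[
\|\psi\|_{L^2(\Omega\times I)}\le e^{C(h^{1.37}+d^{-10})}\Big(\|\psi_t+\Delta\psi+V\psi\|_{L^2(\Omega\times3I)}+\|\psi\|_{L^2(\omega_0\times3I)}\Big).
\]
\end{pro}

We estimate low time frequencies with a Fourier weight, in the spirit of \cite{Ta}. For high frequencies we use Kaplan's device of testing with the Hilbert transform \cite{Ka}. The last step is a telescoping argument as in \cite{Mi}.

\begin{proof}
We first work on the whole time axis; in Steps 1--3, $\|\cdot\|$ is the norm of $L^2(\Omega\times\R)$. Let $\tau\ge h^{1.37}$ and $t_0\in\R$. Suppose that $\psi$ has compact support in time, and put
\[
V_1=V+\tau^{1.4}\sin(t-t_0),\qquad g=\psi_t+\Delta\psi+V_1\psi,\qquad\mathcal J=\|g\|+\|\psi\|_{L^2(\omega_0\times\R)}.
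\]
We claim that
\begin{equation}\label{line}
\|\psi\|\le e^{C\tau}\mathcal J .
\end{equation}

\noindent\textbf{Step 1: A weighted estimate.} Let
\[
\nu(\sigma)^2=\sum_{j=0}^n\frac{\sigma^{2j}}{(j!\Lambda_2^j)^2},\qquad\widetilde\psi=\nu(D_t)^{-1}\psi .
\]
By the Leibniz rule and Young's inequality for sequences, multiplication by a function $u(t)$ has norm at most $[u]_{n,\Lambda_2}$ on the space with norm $\|\nu(D_t)\cdot\|_{L^2(\R)}$. By duality, the same holds with $\nu^{-1}$ in place of $\nu$. Hence, for almost every $x$,
\[
\|\nu(D_t)^{-1}(V_1\psi)(x,\cdot)\|_{L^2(\R)}\le(Mr^{-2}+3\tau^{1.4})\|\widetilde\psi(x,\cdot)\|_{L^2(\R)} .
\]
Fix $K\ge2C_0M$, independent of $h$ and $\tau$, such that $(K,\tau)$ is admissible. Apply Proposition \ref{carl} to the time Fourier transform of $\widetilde\psi$, and take the $L^2$ norm in $\sigma$. The term containing $V_1$ is absorbed. So is the part of the $B_*$ term where $|\sigma|\le\tau^{3/2}/(4C_0)$.

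For the remaining frequencies take $k=\lceil h\rceil$. Then $k\Lambda_2\le2\tau^{2.04/1.37}$ and $2.04/1.37<1.49$, so $k\Lambda_2/|\sigma|\le\tau^{-0.01}$. Therefore
\[
\frac{|\sigma|}{\nu(\sigma)}\le k\Lambda_2\Big(\frac{k\Lambda_2}{|\sigma|}\Big)^{k-1}\le\tau^{-h/200}.
\]
Since $K$ is fixed, $e^\Phi\le C$ on $B_*$ and $e^\Phi\ge cr^K$ on $\Omega$. We obtain
\begin{equation}\label{s1}
\|r^K\widetilde\psi\|\le e^{C\tau}\mathcal J+C\tau^{-h/200}\|\psi\| .
\end{equation}

\noindent\textbf{Step 2: Low frequencies.} Let $\sigma_0=C_2h\Lambda_2$, with $C_2$ to be fixed in Step 3. Write $\psi=\psi^\flat+\psi^\sharp$, where $\psi^\flat$ contains the frequencies $|\sigma|\le\sigma_0$. For these frequencies $\nu\le e^{C_2h}$. Put $A=e^{5h}\tau^2\ge\|V_1\|_\infty$. The identity $\|\nabla\psi\|^2=\iint(V_1\psi-g)\psi$ and Hardy's inequality give $\|\psi/r\|\le C(A\|\psi\|+\|g\|)$. Splitting $\Omega$ at $r=A^{-3}$, we find
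\[
\|\psi^\flat\|\le A^{-3}\|\psi/r\|+A^{3K}e^{C_2h}\|r^K\widetilde\psi\| .
\]
Together with \eqref{s1}, this yields
\begin{equation}\label{s2}
A\|\psi^\flat\|\le e^{C\tau}\mathcal J+C\big(A^{-1}+A^{3K+1}e^{C_2h}\tau^{-h/200}\big)\|\psi\| .
\end{equation}
The coefficient of $\|\psi\|$ tends to $0$ as $h\to\infty$, uniformly in $\tau\ge h^{1.37}$.

\smallskip\noindent\textbf{Step 3: High frequencies.} Let subscripts $\pm$ denote the positive and negative frequency parts. Pair the equation with $\psi_+$ and take imaginary parts. The products $(\Delta\psi,\psi_+)$ and $(V_1\psi_+,\psi_+)$ are real. The sine term does not couple $\psi_-$ with $\psi_+^\sharp$. Since $\psi$ is real, it follows that
\[
\tfrac12\sigma_0\|\psi^\sharp\|^2\le\big(\|g\|+A\|\psi^\flat\|\big)\|\psi\|+\Big|\iint V\psi_-\overline{\psi_+^\sharp}\,dxdt\Big| .
\]
The function $\psi_-\overline{\psi_+^\sharp}$ has $L^1$ norm at most $\|\psi\|^2$, and its time spectrum lies in $|\sigma|\ge\sigma_0$. A time primitive of such a function is obtained by convolution with a kernel of $L^1$ norm $C/\sigma_0$ (Bohr's inequality). Integrating by parts $k=\lceil5h\rceil$ times, we bound the last term by
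\[
Me^{4h}(Ck\Lambda_2/\sigma_0)^k\|\psi\|^2\le\|\psi\|^2,
\]
if $C_2$ is large. Hence $\|\psi\|\le C(\|g\|+A\|\psi^\flat\|)$, and \eqref{s2} gives \eqref{line}.

\smallskip\noindent\textbf{Step 4: Localization in time.} Now let $\psi$ be as in the statement, and let $\mathcal J$ be the sum of the two norms on its right-hand side. For $j\ge1$ put
\[
I_j=(3-2/j)I,\qquad d_j=\frac d{j(j+1)},\qquad\tau_j=2^j(h^{1.37}+d^{-10}),\qquad A_j=\|\psi\|_{L^2(\Omega\times I_j)}.
\]
Choose a cut-off $\eta_j\in C_c^\infty(I_{j+1})$ that equals $1$ within distance $d_j/2$ of $I_j$, with $|\eta_j'|\le C/d_j$. For $t_0\in I_j$, apply \eqref{line} with $\tau=\tau_j$ to $\eta_je^{-\theta}\psi$, where $\theta=\tau_j^{1.4}(1-\cos(t-t_0))$. The corresponding source is
\[
e^{-\theta}\big(\eta_j(\psi_t+\Delta\psi+V\psi)+\eta_j'\psi\big).
\]
We have $\theta\le1$ for $|t-t_0|\le\tau_j^{-1}$. On the support of $\eta_j'$ we have $\theta\ge c\tau_j^{1.4}d^2j^{-4}\ge c\tau_j^{1.1}$. Covering $I_j$ by at most $C\tau_j$ intervals of length $\tau_j^{-1}$, we obtain, for a constant $C_3$ and large $h$,
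\[
A_j\le e^{C_3\tau_j}\mathcal J+e^{-2C_3\tau_j}A_{j+1}.
\]
Multiply by $e^{-2C_3\tau_j}$ and sum over $j$. Since $\tau_{j+1}=2\tau_j$ and $(A_j)$ is bounded, the sum telescopes and gives $A_1\le Ce^{2C_3\tau_1}\mathcal J$.
\end{proof}

\subsection{Null controllability with a source term}

For $0<t<\ell$, put $d(t)=\min(t,\ell-t)$ and $\rho(t)=\exp(d(t)^{-11})$.

\begin{thm}\label{null}
Assume \eqref{V}, with $h$ large. There is a linear operator $\mathcal T$, defined on functions $g$ with $\rho g\in L^\infty(\Omega'\times(0,\ell))$, such that $w=\mathcal Tg$ is continuous on $\overline{\Omega'}\times[0,\ell]$ and satisfies
\[
w_t-\Delta w-Vw=g\ \text{ in }\Omega'\times(0,\ell),\qquad w=0\ \text{ on }\Gamma,\qquad w(0)=w(\ell)=0,
\]
and
\[
\|\rho^{1/2}w\|_\infty\le\exp(h^{1.38})\|\rho g\|_\infty .
\]
\end{thm}

\begin{proof}
Partition $(0,\ell)$ into intervals $I$ on which $d(t)/2000\le|I|\le d(t)/1000$. The intervals $3I$ lie in $(0,\ell)$ and have bounded overlap. On each of them $\log\rho$ varies by a factor of at most $1.1$.

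Let $g_I$ be the restriction of $g$ to $\Omega'\times I$, extended by zero. Proposition \ref{obs} and the Riesz theorem give $L^2$ functions $w_I$ and $f_I$, linear in $g_I$ and supported in $3I$ in time, such that
\[
\iint g_I\psi=-\iint w_I(\psi_t+\Delta\psi+V\psi)-\iint f_I1_{\omega_0}\psi
\]
for all $\psi$ as in that proposition. Their norms are at most $e^{C(h^{1.37}+|I|^{-10})}\|g_I\|_{L^2}$. Thus $w_I$ solves the Dirichlet problem on $\Omega\times\R$ with source $g_I+f_I1_{\omega_0}$, by transposition and hence strongly.

Since $|V|\le Me^{4h}$, local estimates on parabolic cylinders of radius $e^{-2h}$ show that $w_I$ is continuous on $\overline{\Omega'}\times\R$ and
\[
\|w_I\|_{L^\infty(\Omega'\times\R)}\le e^{C(h^{1.37}+|I|^{-10})}\|g_I\|_\infty .
\]
For large $h$ we have $C|I|^{-10}\le0.1\log\rho$ on $3I$. Hence $\rho^{1/2}|w_I|\le e^{Ch^{1.37}}\|\rho g\|_\infty$, and $w=\sum_Iw_I$ has the required properties.
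\end{proof}

\section{The semilinear case}

The problem is assumed supercritical in Subsections 4.1--4.4. We shall often use that, for large $h$, a factor $\exp(Ch^{0.98})$ can be absorbed into $e^{-ch}$ by decreasing $c$. By Lemma \ref{complex}, the functions $U_z$ with $z\ge0$ satisfy $0<F'(U_z)\le Cr^{-2}$ and $|U_z|\le C(1+|\bar y|)$ on $\Omega$. They are also uniformly bounded below there, by a positive constant in case (P).

\subsection{Bounded steady states close to the target}

\begin{lem}\label{steady}
For large $h$ and $\vartheta\in[0,1]$, the equation $\Delta Y+F(Y)=0$ in $\Omega'$ has a solution
\[
Y_{h,\vartheta}=U_h+\vartheta(1-\chi)(\bar y-U_h)+v_{h,\vartheta}\in C(\overline{\Omega'})
\]
with $v_{h,\vartheta}=0$ on $\Gamma$ and $|v_{h,\vartheta}|+|\Delta v_{h,\vartheta}|\le e^{-ch}r^{2\sqrt h}$. It depends continuously on $\vartheta$ in $L^\infty(\Omega')$, and $Y_{h,0}=U_h$.
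\end{lem}

\begin{proof}
Take $\tau=h^{0.98}$ and $K\in[3\sqrt h,3\sqrt h+1)$ with $(K,\tau)$ admissible. Let $Y^0$ be the sum of the first two terms and put $g=\Delta Y^0+F(Y^0)$. Then $g=0$ in $B_{1/2}$, and $|g|\le Ce^{-\gamma h}$ by \eqref{scal}.

Consider the ball $\|v\|_X\le e^{-\gamma h/2}$. By \eqref{X} its elements are uniformly small, so $|F'(Y^0+v)|\le Cr^{-2}$. By \eqref{Rb}, the map
\[
v\mapsto-R\big(g+F(Y^0+v)-F(Y^0)\big)
\]
sends this ball into itself and has Lipschitz constant $C/K$. The bounds for its fixed point follow from \eqref{X} and the equation. The map is continuous in $\vartheta$, and $g=0$ when $\vartheta=0$.
\end{proof}

We write $v_h=v_{h,1}$ and $Y_h=Y_{h,1}=\bar y+\chi(U_h-\bar y)+v_h$. Thus $Y_h=\bar y$ on $\Gamma$.

\subsection{A radial approximate trajectory}

Fix a Gevrey function $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,\frac13]$, $\eta=1$ on $[\frac23,\infty)$ and $|\eta^{(j)}|\le C^j(j!)^{1.01}$. Let
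\[
H(t)=h+h\eta(t/\ell)\qquad\text{or}\qquad H(t)=2h-h\eta(t/\ell).
\]
Since $(4n)^{0.01}/(\ell\Lambda_0)\to0$, we have
\begin{equation}\label{H}
[H]_{4n,\Lambda_0}\le4h,\qquad[H']_{4n-1,\Lambda_0}\le h^3 .
\end{equation}

We need the following substitution rule. Suppose that $\Theta(z,t)$ is holomorphic in $z$ within distance $\delta$ of $[h,2h]$, and that $[\Theta(z,\cdot)]_{3n,\Lambda_0}\le A$ there. Then
\begin{equation}\label{subst}
|\partial_t^j\,\Theta(H(t),t)|\le2A\,j!\,\Lambda^j\quad(j\le3n),\qquad\Lambda=\Lambda_0\max(1,8h/\delta).
\end{equation}
Indeed, expand $\Theta=\sum_i\Theta_i(t)(z-H(t_0))^i$, so that $[\Theta_i]_{3n,\Lambda_0}\le A\delta^{-i}$. The version of $[\cdot]_{3n,\Lambda}$ in which derivatives are evaluated only at $t_0$ is submultiplicative. Its value on $H-H(t_0)$ is at most $4h\Lambda_0/\Lambda\le\delta/2$, and summing over $i$ proves \eqref{subst}.

Consequently, the substituted function has $[\cdot]_{3n,\Lambda_2}\le4A$ if $\delta=\kappa/2$, and $[\cdot]_{3n,\Lambda_1}\le4A$ if $\delta=\kappa h/8$. Since \eqref{subst} is pointwise, these bounds also hold in the supremum norm over a spatial parameter.

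\begin{lem}\label{radial}
For large $h$ there is a real radial function $\zeta$ on $B_1\times\R$, zero for $t\notin[\ell/3,2\ell/3]$, such that $u=U_H+U_H^\iota\zeta$ satisfies
\begin{equation}\label{r1}
[\zeta/r]_{3n,\Lambda_2}\le e^{-ch},\qquad|\cP(u)|\le e^{-ch}r^{2\sqrt h}\qquad\text{on }B_1 .
\end{equation}
On $\{e^{-h/2}\le r<1\}$, with $\widetilde u=\bar y^{-\iota}(u-\bar y)$, we also have
\begin{equation}\label{r2}
[\widetilde u]_{3n,\Lambda_1}+[r\partial_r\widetilde u]_{3n,\Lambda_1}+[r^{-2\sqrt h}\cP(u)]_{3n,\Lambda_1}\le e^{-ch}.
\end{equation}
\end{lem}

\begin{proof}
Put $\xi=\log r$ and $s=\xi+z$. We look for $\zeta=\zeta(\xi,z,t)$, to be evaluated at $z=H(t)$. A direct computation gives
\begin{equation}\label{res}
\cP(u)=r^{-2}U_z^\iota\big(\mathcal N(\zeta)-\mathcal L\zeta\big)\big|_{z=H(t)},
\end{equation}
where $\mathcal L=\partial_\xi^2+a(s)\partial_\xi+q(s)$ and
\[
\mathcal N(\zeta)=e^{2\xi}\big(\zeta_t+H'\zeta_z+H'b(s)(1+\iota\zeta)\big)-q(s)\big(G(\zeta)-\zeta\big).
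\]
Let $J=\lceil3\sqrt h\,\rceil$. For $0\le k\le J+1$, put $\delta_k=k/(J+1)$ and
\[
\mathcal D_k=\{(\xi,z)\in\mathbb C^2:\ \re\xi<1,\ \re z>h/2+\delta_k,\ \xi+z\in D_{(2-\delta_k)\kappa}\}.
\]
A disc in the variable $z$, of radius $c/J$ and centered at a point of $\mathcal D_{k+1}$, lies in $\mathcal D_k$.

Let $g$ be holomorphic on $\mathcal D_k$ with values in a Banach space, and suppose that its norm is at most $e^{j\re\xi}$ with $j\ge1$. Define
\[
\mathcal Sg(\xi,z)=\int_{-\infty}^{\xi}\mathcal K(\xi+z,\xi'+z)g(\xi',z)\,d\xi',
\]
where $\xi'+z$ follows the path \eqref{path} through $\xi+z$. By Lemma \ref{complex} and Cauchy's theorem, $\mathcal Sg$ is holomorphic, $\mathcal L\mathcal Sg=g$, and the norm of $\mathcal Sg$ is at most $Ce^{j\re\xi}$. The constant is independent of $j$.

Set $\zeta_0=0$ and $\zeta_{k+1}=\mathcal S\mathcal N(\zeta_k)$. We claim that, for $1\le k\le J$,
\begin{equation}\label{ind}
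[\zeta_k-\zeta_{k-1}]_{4n-k,\Lambda_0}\le h^{5k}e^{-\gamma h/2}e^{k\re\xi}\qquad\text{at each point of }\mathcal D_k .
\end{equation}
For $k=1$ this follows from \eqref{H} and $|e^{2\xi}b(s)|\le Ce^{\re\xi}e^{-\gamma h/2}$. Suppose that it holds up to $k$. As $(eh^5)^J=e^{o(h)}$, both $\zeta_k$ and $\zeta_{k-1}$ have norm at most $e^{-\gamma h/3}e^{\re\xi}$. By \eqref{alg}, \eqref{H} and Cauchy's estimate in $z$, we have on $\mathcal D_{k+1}$
\begin{equation}\label{dN}
[\mathcal N(\zeta_k)-\mathcal N(\zeta_{k-1})]_{4n-k-1,\Lambda_0}\le C(n\Lambda_0+h^3J)\,h^{5k}e^{-\gamma h/2}e^{(k+1)\re\xi}.
\end{equation}
The first factor is at most $h^4$, so applying $\mathcal S$ completes the induction.

Take $\zeta=\zeta_J$. It is real for real arguments and vanishes for $t\notin[\ell/3,2\ell/3]$. The expression $\mathcal N(\zeta)-\mathcal L\zeta$ is estimated by \eqref{dN} with $k=J$. Cauchy's estimate in $\xi$ bounds $\zeta_\xi$ in the same way as $\zeta$ for $r<1$. In particular $u$ is Lipschitz in $x$, and \eqref{res} holds in distributions across the origin.

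For $0<r<1$ we may use \eqref{subst} with $\delta=\kappa/2$. Since $|U_z^\iota|\le Cr^{-m}$, this proves \eqref{r1}. For $r\ge e^{-h/2}$ we may take $\delta=\kappa h/8$, because then $\re s\ge h/4$ and $|\im s|\le\kappa h/8$. There $Z$ and $Z'$ are $O(e^{-\gamma h/4})$, and $\widetilde u=Z+(1+\iota Z)\zeta$. This proves \eqref{r2}.
\end{proof}

\subsection{Exact connection between two steady states}

\begin{pro}\label{step}
For large $h$ and either choice of $H$, there is a solution $y\in C(\overline{\Omega'}\times[0,\ell])$ of $\cP(y)=0$ in $\Omega'\times(0,\ell)$ such that
\[
y=\bar y\ \text{ on }\Gamma,\qquad y(0)=Y_{H(0)},\qquad y(\ell)=Y_{H(\ell)},
\]
and
\begin{equation}\label{close}
|y-U_H|\le e^{-ch}U_H^\iota,\qquad|F'(y)-F'(U_H)|\le e^{-ch}/r .
\end{equation}
\end{pro}

\begin{proof}
Take $\tau=h^{0.98}$ and $K\in[\sqrt h,\sqrt h+1)$ with $(K,\tau)$ admissible. Let $1_h$ be the characteristic function of $\{r\ge e^{-h/2}\}$. All functions below are considered on $\Omega'$.

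\smallskip\noindent\textbf{Step 1: A first approximation.} With $u$ from Lemma \ref{radial}, put
\[
v^0=(2-H/h)v_h+(H/h-1)v_{2h},\qquad y^0=\bar y+\chi(u-\bar y)+v^0 .
\]
Then $y^0=Y_{H(0)}$ for $t\le\ell/3$ and $y^0=Y_{H(\ell)}$ for $t\ge2\ell/3$. The error $g=\cP(y^0)$ vanishes for these times and equals
\[
\chi\cP(u)+\chi\big(F(u)-F(\bar y)\big)-\big(F(y^0)-F(\bar y)\big)-[\Delta,\chi](u-\bar y)+(\partial_t-\Delta)v^0 .
\]
In $B_{1/2}$ the nonlinear terms combine to $F(u)-F(u+v^0)$. Outside $B_{1/2}$ each term is exponentially small, and $r^{-K}\le2^K$. Lemmas \ref{steady} and \ref{radial}, together with \eqref{mult} and \eqref{alg}, therefore give
\begin{equation}\label{g}
|g|\le e^{-ch}r^K,\qquad[1_hr^{-K}g]_{2n,\Lambda_1}+[1_h\bar y^{-\iota}(y^0-\bar y)]_{2n,\Lambda_1}\le e^{-ch}.
\end{equation}

\noindent\textbf{Step 2: Reduction of the error.} Let $\mathcal Q(w)=1_h(F(y^0+w)-F(y^0))$, and define
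\[
w_0=0,\qquad w_{k+1}=R\big(\partial_tw_k-\mathcal Q(w_k)+1_hg\big),\qquad0\le k<n .
\]
The operator $R$ acts at each fixed time, so every $w_k$ vanishes for $t\notin[\ell/3,2\ell/3]$. We claim that, with one constant $c>0$,
\begin{equation}\label{picard}
[w_{k+1}-w_k]^X_{2n-k,\Lambda_1}\le e^{-2k}e^{-ch},\qquad0\le k<n .
\end{equation}
For $k=0$ this follows from \eqref{g} and \eqref{X}. If it holds for the preceding indices, then $w_k$ and $w_{k-1}$ are exponentially small in $[\cdot]_{2n-k,\Lambda_1}$, by \eqref{X}. By \eqref{mult},
\[
F'(y^0+w)=\mu r^{-2}G_1\big(\bar y^{-\iota}(y^0+w-\bar y)\big)\qquad\text{for }r\ge e^{-h/2}.
\]
Thus $\mathcal Q(w_k)-\mathcal Q(w_{k-1})=r^{-2}\alpha_k(w_k-w_{k-1})$ with $[\alpha_k]_{2n-k,\Lambda_1}\le C$. Now \eqref{alg} and \eqref{Rb} give
\[
[w_{k+1}-w_k]^X_{2n-k,\Lambda_1}\le C\big(n\Lambda_1\tau^{-3/2}+K^{-1}\big)[w_k-w_{k-1}]^X_{2n-k+1,\Lambda_1}.
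\]
Since $n\Lambda_1\tau^{-3/2}\le2h^{-0.03}$, the claim follows.

Put $y^a=y^0+w_n$. Then
\[
\cP(y^a)=(1-1_h)\big(g-F(y^a)+F(y^0)\big)+\partial_t(w_n-w_{n-1})-\mathcal Q(w_n)+\mathcal Q(w_{n-1}).
\]
The first term is supported in $r<e^{-h/2}$, where it is at most $r^{K-N/2-2}\le\exp(-h^{1.5}/3)$. The other terms are $O(e^{-2n})$ by \eqref{picard} and \eqref{X}. Hence
\begin{equation}\label{tiny}
|\cP(y^a)|\le\exp(-h^{1.4}),\qquad\cP(y^a)=0\ \text{ for }t\notin[\ell/3,2\ell/3].
\end{equation}

\noindent\textbf{Step 3: Exact correction.} Lemma \ref{complex}, \eqref{scal} and \eqref{subst} with $\delta=\kappa/2$ give
\[
[U_H^{-\iota}]_{n,\Lambda_2}+[(r^2+e^{-4h})F'(U_H)]_{n,\Lambda_2}\le C,\qquad[(1-\chi)(\bar y-U_H)]_{n,\Lambda_2}\le e^{-ch}.
\]
Write $y^a=U_H+U_H^\iota\zeta^a$, that is,
\[
\zeta^a=\chi\zeta+U_H^{-\iota}\big((1-\chi)(\bar y-U_H)+v^0+w_n\big).
\]
The preceding estimates give $[\zeta^a/r]_{n,\Lambda_2}\le e^{-ch}$. By \eqref{mult}, $y^a$ satisfies \eqref{close}. Also, the potential $V=F'(y^a)=F'(U_H)G_1(\zeta^a)$, extended by zero to $\Omega$, satisfies \eqref{V} with $M$ independent of $h$.

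With $\mathcal T$ from Theorem \ref{null}, consider the map
\[
w\mapsto\mathcal T\big(-\cP(y^a)+F(y^a+w)-F(y^a)-Vw\big)
\]
on the ball $\|\rho^{1/2}w\|_\infty\le\exp(-h^{1.39})$. By \eqref{tiny}, $\|\rho\cP(y^a)\|_\infty\le\exp(Ch^{0.11}-h^{1.4})$. Moreover $|F''|\le e^{Ch}$ on the relevant range of values. The map therefore has Lipschitz constant at most $\exp(h^{1.38}+Ch-h^{1.39})$ and sends the ball into itself. Let $w$ be its fixed point. Then $y=y^a+w$ solves the equation with the required boundary and end values. It satisfies \eqref{close} because $e^{Ch}|w|\le e^{-h}$.
\end{proof}

\subsection{Exact controllability to the singular steady state}

We first construct a trajectory that leaves $\bar y$, is smooth at intermediate times, and returns to $\bar y$.

\begin{thm}\label{loop}
Assume that the problem is supercritical, and let $\cO\subset\Omega$ be any nonempty open set. For all $T,\varepsilon>0$ there are a control $\hat f\in C^\infty(\overline Q)$ supported in $\cO\times[0,T]$, with $|\hat f|\le\varepsilon$, and a solution $\hat y\in C^\infty(\overline\Omega\times(0,T))$ of the first two equations in \eqref{eq}, such that
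\[
\hat y(t)\to\bar y\qquad\text{as }t\to0\text{ and as }t\to T .
\]
The convergence holds in $L^2(\Omega)$ and uniformly on compact subsets of $\overline\Omega\setminus\{0\}$. Moreover, for every $T>0$, the set of data that can be driven to $\bar y$ at time $T$ has nonempty interior in $L^\infty(\Omega)$.
\end{thm}

\begin{proof}
Let $h_j=2^jh_0$ and $t_j=\sum_{i\ge j}h_i^{-0.01}$, with $h_0$ so large that $t_0<T/2$. Using Proposition \ref{step}, we define $y$ on $\Omega'\times(0,T)$ as follows. It goes from $Y_{h_{j+1}}$ to $Y_{h_j}$ on $[t_{j+1},t_j]$, equals $Y_{h_0}$ on $[t_0,T-t_0]$, and goes from $Y_{h_j}$ to $Y_{h_{j+1}}$ on $[T-t_j,T-t_{j+1}]$. Being continuous, $y$ solves $\cP(y)=0$ across the junctions. It is therefore smooth in $(\Omega'\cup\Gamma)\times(0,T)$.

By \eqref{close} and \eqref{scal}, $y(t)\to\bar y$ uniformly away from the origin at both ends of the interval. Since $|y|\le C(1+|\bar y|)\in L^2$, the convergence also holds in $L^2$. Extend $y$ by $\bar y$ for $t\notin(0,T)$. The extension is a continuous, hence smooth, solution in $(\Omega'\setminus\{0\})\times\R$. By interior estimates, $y-\bar y$ and its derivatives tend to zero on compact subsets of this set as $h_0\to\infty$.

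Choose $\chi_2\in C_c^\infty(\cO\setminus\{0\})$ with $0\le\chi_2\le1$ and $\chi_2=1$ near $\overline\omega$. Then $\hat y=\bar y+(1-\chi_2)(y-\bar y)$ and $\hat f=\cP(\hat y)$ have the stated properties when $h_0$ is large.

For the last assertion, take the second half of such a trajectory of length $2T$. By Lemma \ref{local}, all data close to its initial state in $L^\infty$ can join it at time $T/2$ and follow it afterwards.
\end{proof}

The trajectory $\hat y$ has a lower bound independent of $\varepsilon$, which is positive in case (P). If $\mu\le\mu^*$ and $h_0$ is large, then Lemma \ref{JL} and \eqref{close} also give
\begin{equation}\label{pot}
F'(\hat y)\le\mu r^{-2}+\varepsilon r^{-1}.
\end{equation}
We now use $\hat y$ as the reference trajectory in Coron's return method \cite{Co}.

\begin{thm}\label{stable}
Assume that the problem is supercritical and $\mu\le\mu^*$. Let $\cO\subset\Omega$ be any nonempty open set, and let $\varepsilon>0$.
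\begin{enumerate}[(i)]
\item For every $T>0$ there is $\delta>0$ such that every $y_0\in\mathcal Y$ with $\|y_0-\bar y\|\le\delta$ can be driven to $\bar y$ at time $T$ by a control with $|f|\le2\varepsilon$.
\item Every $y_0\in\mathcal Y$ can be driven to $\bar y$ at every sufficiently large time by a control with $|f|\le2\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We may assume that $\varepsilon\le c_\Omega$ and that $\varepsilon$ is small in terms of $T$. Let $y$ be the solution with datum $y_0$ and the control $\hat f$ of Theorem \ref{loop}. We have $(y-\hat y)_+\to0$ in $L^2$ as $t\to0$. As long as $y$ is bounded, both functions stay in a bounded range on the set $\{y>\hat y\}$. An energy estimate therefore gives $y\le\hat y$.

In case (E), $y$ is bounded below by the maximum principle. In case (P), $-2\varepsilon t$ is a subsolution for small $\varepsilon$, and hence $|y|\le\hat y$. Thus $y$ exists on $[0,T)$, and $w=\hat y-y\ge0$ satisfies
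\[
w_t-\Delta w\le F'(\hat y)w,\qquad w=0\ \text{ on }\Sigma .
\]
By \eqref{pot} and Lemma \ref{hardy}, $\|w(t)\|$ is nonincreasing, so $\|w(t)\|\le\delta$. As $\hat y$ is bounded for $T/4\le t\le3T/4$, parabolic smoothing gives $\|w(T/2)\|_\infty\le C_{\hat y}\delta$, with $C_{\hat y}$ independent of $y_0$. For small $\delta$, Lemma \ref{local} lets us change the control by at most $\varepsilon$ on $(T/2,3T/4)$ so that $y(3T/4)=\hat y(3T/4)$. We then follow $\hat y$.

(ii) Let $y$ be the solution with $f=0$. The function $\bar y$ belongs to $H^1(\Omega)$ and is a weak steady state. As above, $y(t)\in\mathcal Y$ as long as the solution exists. The difference $w=\bar y-y$ is a nontrivial nonnegative supersolution of the heat equation.

Suppose that the maximal existence time $T_*$ is finite. Then $w\ge c>0$ on $\overline{B_1}\times[T_*/2,T_*)$. For large $h$ it follows that $y\le U_h$ on the parabolic boundary of this cylinder, and hence inside it. Outside $B_1$ we have $y\le\bar y\le C$. So $y$ remains bounded, a contradiction.

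By convexity, $w_t-\Delta w\le\mu r^{-2}w$. Lemma \ref{hardy} then gives $\|w(t)\|\le e^{-ct}\|w(0)\|$, and (i) applies from any sufficiently late time.
\end{proof}

\begin{thm}\label{collar}
Assume that the problem is supercritical and that $\Omega\setminus\cO$ is a compact subset of $\Omega$. Then every $y_0\in\mathcal Y$ can be driven to $\bar y$ at every sufficiently large time.
\end{thm}

\begin{proof}
Choose $\chi_1\in C_c^\infty(\Omega')$ equal to $1$ near $(\Omega\setminus\cO)\cup\{0\}$. If $Y$ is a bounded steady state in $\Omega'$, then $\widetilde Y=\chi_1Y+(1-\chi_1)\bar y$ is a bounded steady state of \eqref{eq} with a bounded control. Fix $h_-<0$ such that $U_-:=U_{h_-}\le\bar y-c$ on $\overline\Omega$, and let $h_0$ be large.

The states $\widetilde U_z$ for $h_-\le z\le h_0$, followed by $\widetilde Y_{h_0,\vartheta}$ for $0\le\vartheta\le1$, form a compact continuous path in $L^\infty(\Omega)$. As in the staircase method \cite{CT,PZ}, finitely many applications of Lemma \ref{local} lead from a neighborhood of $\widetilde U_-$ to $\widetilde Y_{h_0}$. We may wait there for any length of time. The second half of the trajectory $y$ in the proof of Theorem \ref{loop}, cut off with $\chi_1$, then leads to $\bar y$. It remains to approach $\widetilde U_-$.

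After a short free evolution we may assume that $y_0\in C^2(\overline\Omega)\cap\mathcal Y$ and $y_0=\bar y$ on $\Gamma$. Let $u$ solve $\cP(u)=0$ in $\Omega$, with $u(0)=y_0$ and $u=U_-$ on $\Gamma$. Then $u\le\bar y$, and $u$ is bounded below, by $0$ in case (P). For a small $t_1>0$, the strong maximum principle gives $u(t_1)\le\bar y-c$ on $\overline\Omega$. Thus $u(t_1)\le U_h$ for some large $h$, and this inequality persists. Hence $u$ is global and $u\le\bar u:=\min(\bar y,A)$ for some constant $A>\max U_-$.

By convexity, $w=u-U_-$ solves $w_t-\Delta w=Vw$ with zero boundary values, where
\[
0\le V\le\overline V:=\frac{F(\bar u)-F(U_-)}{\bar u-U_-}\in L^\infty(\Omega).
\]
Again by convexity, $\bar y-U_-$ is a weak supersolution for $-\Delta-\overline V$, and it is at least $c$ on $\overline\Omega$. Testing with the first Dirichlet eigenfunction and using Hopf's lemma shows that the first eigenvalue of this operator is positive. Therefore $u(t)\to U_-$ uniformly. The function
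\[
y=\chi_1u+(1-\chi_1)\big(\eta(t)\bar y+(1-\eta(t))y_0\big)
\]
solves \eqref{eq} with a bounded control supported in $\cO$, and it tends uniformly to $\widetilde U_-$.
\end{proof}

\begin{remark}
A one-sided restriction on the data is natural, since the uncontrolled exponential model blows up instantaneously above $\bar y$ \cite{PV}. When $\mu>\mu^*$ and $\cO$ is arbitrary, Theorem \ref{loop} gives an open set of data that can be driven to $\bar y$. We do not know whether all of $\mathcal Y$ can be driven there.
\end{remark}

\subsection{Lack of controllability up to the Sobolev exponent}

\begin{thm}\label{no}
In case (P) with $\frac N{N-2}<p\le\frac{N+2}{N-2}$, no bounded control drives a datum $y_0\in L^\infty(\Omega)$ to $\bar y$ in finite time, even if $\cO=\Omega$.
\end{thm}

\begin{proof}
Suppose that \eqref{reach} holds. Then $y$ and $\nabla y$ are bounded near time $T$ on compact subsets of $\Omega\setminus\{0\}$. Hence $u=\chi y$ solves $\cP(u)=g$ in $\R^N\times[T/2,T)$ with $g$ bounded. For small $\lambda>0$, put $u_\lambda(x,t)=\lambda^mu(\lambda x,T+\lambda^2t)$. Then $|\cP(u_\lambda)|\le1$, and $u_\lambda(\cdot,0)=\bar y$ on $A=\{1<r<4\}$.

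\smallskip\noindent\textbf{Step 1: Estimates before the final time.} We follow Giga and Kohn \cite{GK1,GK2}, keeping the source term. For $x_0\in\R^N$, let
\[
w(\xi,s)=e^{-ms/2}u(x_0+e^{-s/2}\xi,T-e^{-s}),\qquad\varrho=e^{-|\xi|^2/4}.
\]
Then $w_s-\widetilde g=\varrho^{-1}\operatorname{div}(\varrho\nabla w)-\frac m2w+|w|^{p-1}w$ with $|\widetilde g|\le Ce^{-s}$. The quantities
\[
E=\int\Big(\frac12|\nabla w|^2+\frac m4w^2-\frac{|w|^{p+1}}{p+1}\Big)\varrho,\qquad I=\int w^2\varrho
\]
satisfy
\[
E'\le-\frac12\int w_s^2\varrho+Ce^{-2s},\qquad\frac12I'=-2E+\frac{p-1}{p+1}\int|w|^{p+1}\varrho+\int\widetilde gw\varrho .
\]
Thus $E\le C$ and $I'\ge cI^{(p+1)/2}-C$, uniformly in $x_0$. Since $I$ is finite for all $s$, it follows that $I\le C$. Integrating the second identity over a unit interval bounds $\iint|w|^{p+1}\varrho$ from above and $\int E\,ds$ from below. Therefore $\iint|\nabla w|^2\varrho$ is bounded on unit intervals, and $\int^\infty\!\!\int w_s^2\varrho<\infty$. In the original variables,
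\begin{equation}\label{morrey}
\int_{T-2\theta}^{T-\theta}\int_{B(x_0,\sqrt\theta)}\big(|\nabla u|^2+|u|^{p+1}\big)\le C\theta^{N/2-m},\qquad0<\theta\le T/4 .
\end{equation}
Put $D_\lambda=|\nabla u_\lambda|^2+|u_\lambda|^{p+1}$. A covering argument gives, uniformly in small $\lambda$,
\begin{equation}\label{early}
\int_{-2\theta}^{-\theta}\int_AD_\lambda\le C\theta^{-m},\qquad0<\theta\le1 .
\end{equation}

Now take $x_0=0$. Integration by parts gives the Pohozaev identity
\begin{multline*}
\Big(\frac N{p+1}-\frac{N-2}2\Big)\int|\nabla w|^2\varrho+\frac{p-1}{4(p+1)}\int|\xi|^2|\nabla w|^2\varrho\\
=-\int(w_s-\widetilde g)\Big(\xi\cdot\nabla w+\frac{2N-|\xi|^2}{2(p+1)}w\Big)\varrho .
\end{multline*}
The first coefficient is nonnegative because $p\le\frac{N+2}{N-2}$. By \eqref{morrey}, the integral of $|\nabla w|^2+w^2$ over $B_R\times(s,s+\log2)$ is at most $CR^N$ for $R\ge1$. So the second factor on the right is bounded in $L^2(\varrho\,d\xi ds)$ on these time intervals, while the first tends to zero as $s\to\infty$. Consequently, for each fixed $\theta\in(0,1]$,
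\begin{equation}\label{flat}
\int_{-2\theta}^{-\theta}\int_A|\nabla u_\lambda|^2\to0\qquad\text{as }\lambda\to0 .
\end{equation}

\noindent\textbf{Step 2: An estimate up to the final time.} For $\delta\in(0,1)$ and $j\ge0$, set
\[
A_j=\{1+2^{-j}<r<4-2^{-j}\},\qquad\theta_j=\delta4^{-j},\qquad X_j=\int_{-\theta_j}^0\int_{A_j}D_\lambda .
\]
For fixed $\lambda$ the sequence $(X_j)$ is bounded. Let $\phi\in C_c^\infty(A_{j+1})$ be a cut-off equal to $1$ on $A_j$, with $|\nabla\phi|^2+|\Delta\phi|\le C4^j$. The local energy
\[
e(t)=\int\Big(\frac12|\nabla u_\lambda|^2-\frac{|u_\lambda|^{p+1}}{p+1}\Big)\phi^2
\]
satisfies $e'\le C+C4^j\int_{A_{j+1}}|\nabla u_\lambda|^2$. By \eqref{early}, $e\le C\theta_j^{-m-1}$ at some time in $(-2\theta_j,-\theta_j)$. Using \eqref{early} again, we obtain
\[
e(t)\le C\theta_j^{-m-1}+C4^jX_{j+1},\qquad-\theta_j<t<0 .
\]
Testing the equation with $u_\lambda\phi^2$ gives
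\[
c\int D_\lambda\phi^2\le\frac12\frac d{dt}\int u_\lambda^2\phi^2+\frac{p+3}2e(t)+C4^j\int_{A_{j+1}}(1+u_\lambda^2).
\]
Integrate over $(-\theta_j,0)$. The term at $t=0$ is bounded because $u_\lambda(\cdot,0)=\bar y$. Also, $C4^ju_\lambda^2\le\delta|u_\lambda|^{p+1}+C_\delta4^{j(1+m)}$. Hence
\[
X_j\le C_\delta4^{jm}+C\delta X_{j+1},
\]
with $C$ independent of $\delta$. Choose $\delta$ such that $C\delta4^m\le\frac12$. Iteration then gives $X_0\le C$, uniformly in $\lambda$.

\smallskip\noindent\textbf{Step 3: Conclusion.} Let $\psi\in C_c^\infty(A_0)$. The equation and the bound on $X_0$ imply
\[
\Big|\int(u_\lambda(t)-\bar y)\,\partial_i\psi\,dx\Big|\le C_\psi|t|^{1/(p+1)},\qquad-\delta<t<0 .
\]
Average over $t\in(-2\theta,-\theta)$ and let $\lambda\to0$. By \eqref{flat}, $|\int\bar y\,\partial_i\psi|\le C_\psi\theta^{1/(p+1)}$. Letting $\theta\to0$ shows that $\bar y$ is constant on $A_0$, which is false.
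\end{proof}

\begin{remark}
Theorems \ref{loop} and \ref{no} can be stated together. In cases (E) and (P), the state $\bar y$ is reachable from some bounded datum by a bounded control if and only if $\bar y\in H^1(\Omega)$.
\end{remark}

\end{document}
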